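\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Searching for the maximum of the zero-average Gaussian free field\\ on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many adaptively chosen values of the zero-average Gaussian free field (GFF) must be inspected in order to see its maximum. On a typical large random $r$-regular graph with $N$ vertices, for fixed $r\ge3$ and fixed failure probability $\eps\le1/2$, the answer is $\log(1/\eps)\,N/\sqrt{\log N}$, and steepest ascent with random restarts is optimal. On the $r$-regular tree, the best value attainable with $n$ queries is $\sigma_r\sqrt{2\log n}+O(1/\sqrt{\log n})$ in probability, where $\sigma_r^2$ is the variance of the field. Thus adaptivity cancels the $\log\log n$ correction that every deterministic subtree exhibits. On discrete tori, for fixed $\eps\le1/2$, the answer is $N/(\log N)^2$ in dimension $3$, $N/(\log N\log\log N)$ in dimension $4$, and $N/(\log N)^{d/(2d-4)}$ in dimension $d\ge5$. All lower bounds come from one martingale principle.
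\end{abstract}

\noindent\textbf{Keywords:} Gaussian free field, extreme value theory, query complexity, random regular graph.

\noindent\textbf{MSC2020:} 60G70; 60G15, 05C80, 68Q17.

\section{Introduction and main results}

On many transient geometries, the highest values of the Gaussian free field (GFF) are distributed like those of independent variables. This was proved for $\Z^d$, $d\ge3$, by Chiarini, Cipriani and Hazra \cite{CCH}, for the torus by Das and Hazra \cite{DH}, and for random regular graphs and regular trees by Hartung, Klippel and M\"onch \cite{HKM}. The result for the tree has a notable feature: \emph{every} deterministic subtree of a given size yields the same Gumbel limit with the same centring, whatever its shape. We ask what happens if the vertices may be chosen while the field is being revealed. On a finite graph, this amounts to asking whether the maximum is as hard to find as for independent variables, where a positive fraction of the vertices has to be inspected.

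The cost of finding a \emph{local} optimum of a worst-case function on a graph has been studied since the work of Aldous \cite{Aldous}, who analysed steepest descent from a random warm start; see also \cite{Aaronson}. For random landscapes, the search for near-optimal values was considered for branching random walks \cite{Pemantle}, the continuous random energy model \cite{ABM} and Brownian motion \cite{GVM}. Closest to our setting, W\"uthrich, Sch\"olkopf and Krause \cite{WSK} show for Gaussian processes on large domains that few queries achieve a certain ratio to the optimal value. We need the maximiser itself, which exceeds the runner-up by only $O(1/\sqrt{\log N})$. For the fields considered here, we are not aware of earlier non-trivial upper or lower bounds.

Let $P$ be the transition matrix of simple random walk on a connected regular graph with vertex set $V_N$ of size $N$, and let $p_t=e^{-t(I-P)}$. The \emph{zero-average GFF} $\Psi$ is the centred Gaussian field with covariance
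\[
G(x,y)=\int_0^\infty\Big(p_t(x,y)-\frac1N\Big)\,dt .
\]
Its maximiser $x^*$ is almost surely unique. A \emph{strategy} is a sequence of distinct vertices $x_1,x_2,\dots$, the \emph{queries}, such that $x_{k+1}$ is measurable with respect to
\[
\F_k:=\sigma\big(\omega,\Psi(x_1),\dots,\Psi(x_k)\big),
\]
where $\omega$ is a random seed independent of $\Psi$. A strategy knows the graph, may query anywhere, and has unlimited computing power. We write $A_n=\{x_1,\dots,x_n\}$ and
\[
Q_N(\eps):=\min\big\{n:\ \P(x^*\in A_n)\ge1-\eps\text{ for some strategy}\big\}.
\]
Allowing a final guess among the unqueried vertices would change $Q_N(\eps)$ by at most one. For i.i.d.\ Gaussian variables, $Q_N(\eps)=\lceil(1-\eps)N\rceil$.

A \emph{run of steepest ascent} from $y$ queries $y$ and its neighbours, moves to the highest of these vertices, and repeats this until it stands at a local maximum. Known values are not queried again. Let $\G_N$ be a uniformly chosen simple $r$-regular graph on $N\in2\mathbb N$ vertices, with law $\mathbf P$. The symbol $\P$ always refers to the field and the seed on a given graph.

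\begin{theorem}[Search on the random $r$-regular graph]\label{thm:main}
Fix $r\ge3$. There are constants $0<c<C<\infty$, depending only on $r$, and sets of graphs $\Omega_N$ with $\mathbf P(\Omega_N)\to1$, such that the following hold along every sequence $\G_N\in\Omega_N$.
\begin{enumerate}[(i)]
\item For each fixed $\eps\in(0,1/2]$ and all large $N$,
\[
c\,\log(1/\eps)\,\frac{N}{\sqrt{\log N}}\ \le\ Q_N(\eps)\ \le\ C\,\log(1/\eps)\,\frac{N}{\sqrt{\log N}} .
\]
The upper bound is attained by runs of steepest ascent from independent uniform vertices.
\item If $n=o(N/\sqrt{\log N})$, then $\P(x^*\in A_n)\to0$, uniformly over strategies.
\end{enumerate}
\end{theorem}

The extremal process has the same limit on all tori of dimension $d\ge3$. The cost of the search, in contrast, depends on $d$, and $d=4$ is critical. For $s\in(0,1/2]$ put
\[
\phi_3(s)=s^2,\qquad \phi_4(s)=\frac{s}{\log(1/s)},\qquad \phi_d(s)=s^{d/(2d-4)}\quad(d\ge5).
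\]

\begin{theorem}[Search on the torus]\label{thm:torus}
Fix $d\ge3$ and consider $(\Z/L\Z)^d$, with $N=L^d$. There are constants $0<c<C<\infty$, depending only on $d$, such that for each fixed $\eps\in(0,1/2]$ and all large $N$,
\[
c\,N\phi_d\Big(\frac{\log(1/\eps)}{\log N}\Big)\ \le\ Q_N(\eps)\ \le\ C\,N\phi_d\Big(\frac{\log(1/\eps)}{\log N}\Big).
\]
If $n=o(N\phi_d(1/\log N))$, then $\P(x^*\in A_n)\to0$, uniformly over strategies.
\end{theorem}

We do not determine sharp constants. The proofs have two main ingredients.
\begin{itemize}
\item[(1)] A principle that reduces lower bounds for adaptive strategies to estimates for deterministic sets, see Section~2. A peak goes unnoticed unless the queries explain at least about $1/\log N$ of the variance at its position. In Section~3 we apply this on the tree, where it answers the opening question, see Theorem~\ref{thm:tree}.
\item[(2)] Ways of detecting a peak from a distance. On locally tree-like graphs, a peak of height $u$ attracts at least of order $u$ starting points of steepest ascent (Lemma~\ref{lem:basin}). On the torus we use a cascade of linear tests, an instance of the familiar idea of multi-stage elimination, cf.\ \cite{HCN}.
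\end{itemize}
Theorem~\ref{thm:main} is proved in Section~4 and Theorem~\ref{thm:torus} in Section~5.

We write $h:=\log N$ and $\beta:=r-1$, and $B_k(x)$ is the ball of radius $k$ in the graph distance $d(\cdot,\cdot)$. The norm $\|\cdot\|$ is the $\ell^2$-norm for counting measure. Unless stated otherwise, the constants $c,C>0$ depend only on $r$ or $d$ and may change from line to line.

\section{A lower-bound principle for adaptive search}

In this section $\Psi$ is a zero-average GFF or the GFF on the regular tree, and $g_x:=G(x,x)$. In both cases $G$ inverts $I-P$; on a finite graph it does so on functions of zero mean. The spectrum of $I-P$ lies in $[0,2]$, so $\langle f,Gf\rangle\ge\frac12\big(\|f\|^2-(\sum_xf(x))^2/N\big)$, with $N=\infty$ on the tree. Hence
\begin{equation}\label{eq:elliptic}
\langle f,Gf\rangle\ge\tfrac14\|f\|^2\qquad\text{if $f$ has finite support of size at most }N/2 .
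\end{equation}
In particular, $g_x\ge1/4$. The \emph{variance at $x$ explained by} a finite set $A$ is
\begin{equation}\label{eq:v}
v_x(A):=\Var\big(\E[\Psi(x)\mid\Psi|_A]\big)=\sup_{\operatorname{supp}f\subset A}\frac{(Gf)(x)^2}{\langle f,Gf\rangle}.
\end{equation}
It increases with $A$ and equals $g_x$ if $x\in A$. By \eqref{eq:elliptic} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vbound}
v_x(A)\le4\sum_{a\in A}G(x,a)^2\qquad\text{if }|A|\le N/2 .
\end{equation}

For $\sigma>0$ and $t\in\mathbb R$, set
\[
a_N:=\sqrt{2\log N}-\frac{\log\log N+\log(4\pi)}{2\sqrt{2\log N}},\qquad u_N(t):=\sigma\Big(a_N+\frac t{a_N}\Big).
\]
A sequence of zero-average GFFs satisfies condition (E) if there are $\sigma>0$ and sets $V_N'\subset V_N$ with $|V_N'|/N\to1$ such that, for every $t$,
\begin{equation}\tag{E}
\begin{gathered}
\P\big(\max\Psi\le u_N(t)\big)\to\exp(-e^{-t}),\\
\max_{x\in V_N'}|g_x-\sigma^2|=o(1/h),\qquad\sum_{x\notin V_N'}\P\big(\Psi(x)>u_N(t)\big)\to0 .
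\end{gathered}
\end{equation}
In this case $N\,\P(\Psi(x)>u_N(t))\to e^{-t}$, uniformly in $x\in V_N'$.

\begin{theorem}\label{thm:principle}
Assume (E) and let $n=n(N)\le N/2$. There is a constant $C=C(\sigma)$ such that the following hold for every sequence of strategies.
\begin{enumerate}[(a)]
\item Let $\eta\in(0,1/2]$. Suppose that, for all large $N$ and all $A$ of size $n$, at most $\eta N$ vertices satisfy $v_x(A)>\eta/h$. Then
\[
\limsup_{N\to\infty}\P(x^*\in A_n)\le C\eta\log(1/\eta).
\]
\item Let $K\ge1$. Suppose that, for all large $N$ and all $A$ of size $n$, at least $e^{-K}N$ vertices satisfy $v_x(A)\le K/h$. Then
\[
\liminf_{N\to\infty}\P(x^*\notin A_n)\ge e^{-CK}.
\]
\end{enumerate}
\end{theorem}

We begin with some preparations. Let $\overline\Phi$ be the standard normal tail function. Its hazard rate at $z\ge0$ is at most $z+1$, so
\begin{equation}\label{eq:hazard}
\overline\Phi(z)\le e^{a(z+a+1)}\,\overline\Phi(z+a),\qquad z,a\ge0 .
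\end{equation}
Fix a strategy and a vertex $x$, and put $\mu_k=\E[\Psi(x)\mid\F_k]$ and $v_k=v_x(A_k)$. The event $\{x_1=y_1,\dots,x_k=y_k\}$ is determined by $\omega,\Psi(y_1),\dots,\Psi(y_{k-1})$. On this event, the conditional law of $\Psi$ given $\F_k$ is therefore the usual Gaussian conditional law given $\Psi(y_1),\dots,\Psi(y_k)$. It follows that $v_k$ is $\F_{k-1}$-measurable and that
\begin{equation}\label{eq:gauss}
\mu_k-\mu_{k-1}\sim\mathcal N(0,v_k-v_{k-1})\ \text{ given }\F_{k-1},\qquad
\Psi(x)-\mu_k\sim\mathcal N(0,g_x-v_k)\ \text{ given }\F_k .
\end{equation}
The next lemma stops this martingale in the manner of a sequential test.

\begin{lemma}\label{lem:stop}
For every strategy, every vertex $x$, and all $n\le N/2$ and $u\ge2$,
\[
\P\big(x\in A_n,\ \Psi(x)>u\big)\le2e^5\;\P\big(\Psi(x)>u\big)\;\E\big[1\wedge u^2v_x(A_n)\big].
\]
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_n$ be independent standard Brownian bridges, independent of $(\Psi,\omega)$. For $s\in[0,1]$ define
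\[
M_{k-1+s}:=\mu_{k-1}+s(\mu_k-\mu_{k-1})+\sqrt{v_k-v_{k-1}}\;W_k(s),
\]
and let $\mathcal H_t$ be generated by $\F_{\lfloor t\rfloor}$ and $(M_s)_{s\le t}$. By \eqref{eq:gauss}, given $\mathcal H_{k-1}$, the process $M$ evolves on $[k-1,k]$ as a Brownian motion with variance rate $v_k-v_{k-1}$. Thus $M$ is a continuous martingale with $M_0=0$ and $\langle M\rangle_n=v_n$, and
\[
\E\big[e^{i\theta\Psi(x)}\mid\mathcal H_t\big]=\exp\big(i\theta M_t-\tfrac12\theta^2(g_x-\langle M\rangle_t)\big),\qquad t\le n .
\]
By optional stopping, this identity also holds at stopping times bounded by $n$.

Let $T$ be the first time $t\le n$ with $|M_t|=1/u$ or $\langle M\rangle_t=1/u^2$, and $T=\infty$ if there is none. If $x\in A_n$, then $v_n=g_x\ge1/u^2$, so $T\le n$. On $\{T\le n\}$, the above identity and \eqref{eq:hazard} give
\[
\P\big(\Psi(x)>u\mid\mathcal H_T\big)\le\overline\Phi\Big(\frac{u-1/u}{\sqrt{g_x}}\Big)\le e^5\,\P\big(\Psi(x)>u\big).
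\]
Finally,
\[
\P(T\le n)\le u^2\,\E\big[M_{T\wedge n}^2+\langle M\rangle_{T\wedge n}\big]=2u^2\,\E\langle M\rangle_{T\wedge n}\le2\,\E[1\wedge u^2v_n].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:principle}]
Write $u=u_N(t)$. For each fixed $t$ and all large $N$ we have $u^2\le3\sigma^2h$, so the constants below do not depend on $t$.

(a) The hypothesis gives $\sum_x\big(1\wedge u^2v_x(A_n)\big)\le C\eta N$. By Lemma~\ref{lem:stop} and (E),
\[
\P(x^*\in A_n)\le\P(\max\Psi\le u)+\sum_x\P\big(x\in A_n,\Psi(x)>u\big)\le\exp(-e^{-t})+C\eta e^{-t}+o(1).
\]
Choose $e^{-t}=\log(1/\eta)$.

(b) Fix $x$. By \eqref{eq:gauss}, the process $\exp(-2\sqrt h\,\mu_k-2hv_k)$ is a martingale with mean one. Hence $\P(v_n\le K/h,\ \mu_n\le-2K/\sqrt h)\le e^{-2K}$. The events $D_x:=\{v_n\le K/h,\ \mu_n>-2K/\sqrt h\}$ therefore satisfy
\[
\sum_{x\in V_N'}\P(D_x)\ge\big(e^{-K}-e^{-2K}-o(1)\big)N\ge\tfrac12e^{-K}N .
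\]
Let $x\in V_N'$ and let $N$ be large. On $D_x$ we have $x\notin A_n$, and \eqref{eq:gauss} and \eqref{eq:hazard} yield
\[
\P\big(\Psi(x)>u\mid\F_n\big)\ge\overline\Phi\Big(\frac{u+2K/\sqrt h}{\sqrt{g_x-K/h}}\Big)\ge\overline\Phi\Big(\frac u{\sqrt{g_x}}+\frac{CK}{\sqrt h}\Big)\ge e^{-C'K}\,\P\big(\Psi(x)>u\big).
\]
Let $Z$ count the vertices with $\Psi(x)>u$, and let $Z'$ count those among them that lie outside $A_n$. We have shown that $\liminf\E Z'\ge e^{-t-C_1K}$ for some $C_1=C_1(\sigma)$. Moreover, by (E),
\[
\E[Z;Z\ge2]\le2\big(\E Z-\P(Z\ge1)\big)\longrightarrow2\big(e^{-t}-1+\exp(-e^{-t})\big)\le e^{-2t}.
\]
If $Z=Z'=1$, then $x^*\notin A_n$. Consequently $\P(x^*\notin A_n)\ge\E Z'-\E[Z;Z\ge2]$, and the choice $e^{-t}=\frac12e^{-C_1K}$ gives the asymptotic lower bound $\frac14e^{-2C_1K}$.
\end{proof}

\begin{remark}
The explained variance depends only on the queried set and not on the values observed there. The hypotheses of Theorem~\ref{thm:principle} concern all sets of size $n$, so nothing needs to be known about how $A_n$ was chosen.
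\end{remark}

\section{Searching the Gaussian free field on the regular tree}

Let $\T$ be the infinite $r$-regular tree, $r\ge3$. The GFF $\psi$ on $\T$ has covariance
\[
G(x,y)=\sigma_r^2\,\beta^{-d(x,y)},\qquad\sigma_r^2=\frac{r-1}{r-2}.
\]
By \cite[Theorem~3.1]{HKM}, any deterministic subtrees $D$ with $|D|=n\to\infty$ satisfy
\begin{equation}\label{eq:HKMtree}
\P\Big(\max_D\psi\le\sigma_r(a_n+t/a_n)\Big)\to\exp(-e^{-t}).
\end{equation}
Fix a geodesic ray $y_1,y_2,\dots$. The \emph{ray strategy} performs a run of steepest ascent from $y_1$, then one from $y_2$, and so on. Each query after the first is adjacent to an earlier one, so $A_n$ is a subtree.

\begin{theorem}[Adaptive subtrees of the $r$-regular tree]\label{thm:tree}
Fix $r\ge3$ and put
\[
M_n^*:=\sqrt{2\log n}\,\Big(\max_{A_n}\frac{\psi}{\sigma_r}-\sqrt{2\log n}\Big).
\]
\begin{enumerate}[(i)]
\item Every strategy satisfies $\P(\max_{A_n}\psi>u)\le Cn\,e^{-u^2/(2\sigma_r^2)}$ for all $n\ge1$ and $u\ge2$. In particular, $\limsup_n\P(M_n^*>t)\le Ce^{-t}$ for every $t$.
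\item Under the ray strategy, the sequence $(M_n^*)_{n\ge2}$ is tight.
\end{enumerate}
\end{theorem}

Thus the optimal centring is $a_n$ with its $\log\log n$ term removed, for every $r\ge3$. Queries that are not adjacent to earlier ones do not improve on it.

We state two lemmas on steepest ascent in a form that also covers finite graphs. In both, $\Psi$ is $\psi$ or the zero-average GFF on a connected $r$-regular graph, $\Lambda$ is an upper bound for the operator norm of $G$, and constants may depend on $\Lambda$. On $\T$ we can take $\Lambda=(1-2\sqrt\beta/r)^{-1}$, and on a finite graph the inverse spectral gap. Let $\tau(y)$ be the number of moves of the run from $y$. This run uses at most $(r+1)(\tau(y)+1)$ queries.

\begin{lemma}\label{lem:short}
For every vertex $y$, we have $\E[\tau(y)^2]\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:elliptic}, the covariance matrix of $\Psi$ at $k\le N/2$ distinct vertices has its spectrum in $[1/4,\Lambda]$. The joint density is thus at most $(4\Lambda)^{k/2}$ times that of $k$ independent $\mathcal N(0,\Lambda)$ variables. If $\tau(y)\ge k-1$, then $\Psi$ increases along a self-avoiding path with $k$ vertices starting at $y$. Hence
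\[
\P\big(\tau(y)\ge k-1\big)\le r^{k-1}(4\Lambda)^{k/2}/k!,\qquad k\le N/2 .
\]
On a finite graph we also have $\tau(y)<N$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:basin}
Let $k\ge1$ and $u>0$. Suppose that $B_{k+1}(x)$ is isomorphic to a ball of radius $k+1$ in $\T$, and that $\rho(z):=G(x,z)/g_x$ satisfies $|\rho(z)-\beta^{-d(x,z)}|\le\beta^{-k}/4$ on this ball. Then, conditionally on $\Psi(x)>u$, the following hold.
\begin{enumerate}[(i)]
\item For each $y\in B_k(x)$, the run from $y$ reaches $x$ with probability at least $1-C\beta^{2k}/u^2$.
\item There is $c_0=c_0(r,\Lambda)>0$ such that, if $\beta^k\le c_0u$, then with probability at least $1-C/u$ there are at least $\beta^k/2$ vertices whose runs reach $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The field $\xi:=\Psi-\rho\,\Psi(x)$ is independent of $\Psi(x)$, and its covariance operator has norm at most $\Lambda$. Let $d(x,y)=j\in[1,k]$, and let $y'$ be the neighbour of $y$ that is closer to $x$. For $z\in B_1(y)\setminus\{y'\}$,
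\[
\rho(y')-\rho(z)\ge\beta^{-j+1}-\beta^{-j}-\beta^{-k}/2\ge\beta^{-j}/2 .
\]
So if $\Psi(x)>u$ and $|\xi|<u\beta^{-j}/4$ on $B_1(y)$, steepest ascent moves from $y$ to $y'$. For $y\in B_k(x)$, let $y^{(j)}$ be the vertex at distance $j$ from $x$ on the geodesic to $y$, and put
\[
X_y:=\frac{16}{u^2}\sum_{j=1}^{d(x,y)}\beta^{2j}\sum_{z\in B_1(y^{(j)})}\xi(z)^2 .
\]
If $\Psi(x)>u$ and $X_y<1$, the run from $y$ reaches $x$. Since $\E X_y\le C\beta^{2k}/u^2$, part (i) follows from Markov's inequality.

For (ii), let $X$ be the average of $X_y$ over the $r\beta^{k-1}$ vertices at distance $k$ from $x$. A given vertex at distance $j$ equals $y^{(j)}$ for a fraction $1/(r\beta^{j-1})$ of them. Therefore
\[
X=\sum_{z\in B_{k+1}(x)}w_z\,\xi(z)^2\qquad\text{with }0\le w_z\le C\beta^{d(x,z)}/u^2 .
\]
Choose $c_0\le1$ so that $\E X\le1/4$. The variance formula for Gaussian quadratic forms gives
\[
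\Var X\le2\Lambda^2\sum_zw_z^2\le C\beta^{3k}/u^4\le C/u .
\]
Thus $X<1/2$ with probability at least $1-C/u$. On this event, $X_y<1$ for at least half of the vertices at distance $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
(i) By \eqref{eq:vbound}, every set $A$ of size $n$ satisfies
\[
\sum_x\big(1\wedge u^2v_x(A)\big)\le\sum_{a\in A}\sum_x\big(1\wedge4u^2G(x,a)^2\big)\le Cn\sum_{j\ge0}\beta^j\big(1\wedge u^2\beta^{-2j}\big)\le Cnu .
\]
Summing Lemma~\ref{lem:stop} over $x$, we obtain
\[
\P\Big(\max_{A_n}\psi>u\Big)\le Cnu\,\overline\Phi(u/\sigma_r)\le Cn\,e^{-u^2/(2\sigma_r^2)}.
\]

(ii) In view of (i), only the lower tail has to be controlled. Fix $\eps\in(0,1/2)$. By Lemma~\ref{lem:short} and Markov's inequality, the first $m:=\lfloor c\eps n\rfloor$ runs use at most $n$ queries with probability at least $1-\eps$. Let $k$ be maximal with $\beta^k\le\eps\sqrt{\log n}$, and consider the deterministic subtree $D:=\bigcup_{i\le m}B_k(y_i)$. At least one branch leaves the ray at each $y_i$. Hence $|D|$ is of order $m\beta^k$, and
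\[
\log|D|=\log n+\tfrac12\log\log n+O_\eps(1).
\]
Inserting this into the definition of $a_{|D|}$, the two $\log\log n$ terms cancel. With $e^{-t}=\log(1/\eps)$, we get
\[
u:=\sigma_r\big(a_{|D|}+t/a_{|D|}\big)=\sigma_r\sqrt{2\log n}+O_\eps\big(1/\sqrt{\log n}\big).
\]
By \eqref{eq:HKMtree}, $\P(\max_D\psi\le u)\to\eps$. The expected number of $x\in D$ with $\psi(x)>u$ tends to $\log(1/\eps)$. By Lemma~\ref{lem:basin}(i), given $\psi(x)>u$, the run from the closest of $y_1,\dots,y_m$ misses $x$ with probability at most $C\eps^2$. Altogether,
\[
\limsup_{n\to\infty}\P\Big(\max_{A_n}\psi\le u\Big)\le2\eps+C\eps^2\log(1/\eps).
\]
Since $\eps$ was arbitrary, this proves tightness.
\end{proof}

\section{Searching the Gaussian free field on random regular graphs}

\subsection{The Green function and the explained variance on $\G_N$}

We first record the input from \cite{HKM}.

\begin{prop}\label{prop:input}
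There are constants $\kappa,\gamma,\eps_0>0$ and sets of graphs $\Omega_N'$ with $\mathbf P(\Omega_N')\to1$ on which the following hold.
\begin{enumerate}[(i)]
\item The spectral gap of $\G_N$ is at least $\kappa$.
\item $|G(x,y)|\le C(\beta^{-d(x,y)}\vee N^{-\gamma})$ for all $x,y$.
\item Condition (E) holds with $\sigma=\sigma_r$, where $V_N'$ is the set of vertices whose ball of radius $\ell_N:=\lfloor\eps_0\log N\rfloor$ is isomorphic to the corresponding ball in $\T$.
\end{enumerate}
\end{prop}

\begin{proof}
Parts (i) and (ii) are contained in \cite[Proposition~4.1]{HKM}, which builds on \cite{AC}. Part (iii) consists of \cite[Theorem~1.1]{HKM}, the variance estimate (4.4) there, and the union bound that proves (4.3) there.
\end{proof}

\begin{lemma}\label{lem:green}
On $\Omega_N'$ and for large $N$:
\begin{enumerate}[(a)]
\item $\sum_{y\notin B_k(x)}G(x,y)^2\le C\beta^{-k}$ for all $x$ and all $k\ge0$ with $\beta^k\le h$;
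\item $|G(x,y)-\sigma_r^2\beta^{-d(x,y)}|\le N^{-c}$ for all $x\in V_N'$ and $y\in B_{\ell_N}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R=\lfloor\gamma\log_\beta N\rfloor$. By Proposition~\ref{prop:input}(ii), the vertices with $k<d(x,y)\le R$ contribute at most $C\beta^{-k}$. With $T=R/10$, write
\[
G(x,\cdot)=\int_0^Tp_t(x,\cdot)\,dt-\frac TN+\int_T^\infty\Big(p_t(x,\cdot)-\frac1N\Big)dt .
\]
Outside $B_R(x)$, the three terms have $\ell^2$-norms at most $T\,\P(\mathrm{Poisson}(T)>R)$, $T/\sqrt N$ and $e^{-\kappa T}/\kappa$, respectively. Each of these is $O(N^{-c})$.

(b) The function $f=G(x,\cdot)-\sigma_r^2\beta^{-d(x,\cdot)}$ satisfies $(I-P)f=-1/N$ on $B_{\ell_N-1}(x)$, and $|f|\le C(\beta^{-\ell_N}+N^{-\gamma})$ at distance $\ell_N$ from $x$. Inside the ball, the distance of the walk from $x$ has drift at least $1/3$. It therefore reaches $\ell_N$ in mean time at most $3\ell_N$, and optional stopping gives $|f|\le C(\beta^{-\ell_N}+N^{-\gamma})+3\ell_N/N$.
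\end{proof}

The next lemma is responsible for the linear dependence on $\log(1/\eps)$. It says that no set of vertices, however carefully placed, covers $\G_N$ much better than a random one. On tori, evenly spaced sets do better, which accounts for the exponents smaller than one when $d\ge5$.

\begin{lemma}\label{lem:cover}
There is $C=C(r)$ such that, for each integer $\lambda\ge1$, the following holds with $\mathbf P$-probability tending to one. For every set $A$ of size $n=\lfloor\lambda N/\sqrt h\rfloor$, at least $e^{-C\lambda}N$ vertices satisfy $v_x(A)\le C\lambda/h$.
\end{lemma}

\begin{proof}
Balls of radius $i$ contain at most $3\beta^i$ vertices. Let $k$ be maximal with $12n\beta^k\le N$, so that $\beta^k$ is of order $\sqrt h/\lambda$. Let $j\ge1$ satisfy $\lambda<\beta^j\le\beta\lambda$, put $p:=2^{-3\beta\lambda}/8$, and let $R>j$ be an integer, depending only on $r$ and $\lambda$, to be chosen later. For a set $A$ of size $n$, define
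\[
S:=\bigcup_{a\in A}B_k(a),\qquad\nu(y):=\#\{a\in A:d(a,y)=k\},\qquad U(x):=\sum_{y\in B_R(x)}\nu(y)\beta^{-2d(x,y)},
\]
and $F_A:=\#\{x\notin S:U(x)\le3/\lambda\}$. Then $\nu$ is supported on $S$, and both $|S|$ and $\sum_y\nu(y)$ are at most $N/4$.

\emph{Step 1: with probability tending to one, $F_A\ge2pN$ for all $A$.} We may work in the configuration model, since it is simple with probability bounded away from zero. Fix $A$ and reveal the partners of all half-edges at vertices within distance $k-1$ of $A$. The resulting $\sigma$-field $\mathcal H$ determines $S$ and $\nu$. All half-edges outside $S$ are still unpaired, and the remaining matching is uniform.

Fix $x\notin S$ and reveal, in breadth-first order, the partners of the half-edges within distance $j-1$ of $x$. Let $E$ be the event that each of these pairings leads to a new vertex outside $S$. On $E$ there are at most $3\beta^j$ pairings, and for large $N$ each succeeds with conditional probability at least $1/2$. Hence $\mathbf P(E\mid\mathcal H)\ge8p$.

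Condition on an outcome of this exploration in $E$. Then $B_j(x)$ is disjoint from $S$ and carries $r\beta^j$ unpaired half-edges. Let $y\in S$ and $j<i\le R$. If $d(x,y)\le i$, then a breadth-first search from $y$ of depth $i-j$ meets one of these half-edges. Until it does so, the search reveals at most $3\beta^{i-j}$ new pairs, and each partner is uniform among at least $rN/2$ half-edges. So $d(x,y)\le i$ has conditional probability at most $6\beta^i/N$, and the conditional mean of $U(x)$ is at most
\[
\frac N4\sum_{i>j}\beta^{-2i}\,\frac{6\beta^i}N\le\frac3{2\lambda}.
\]
By Markov's inequality, $\mathbf P(U(x)\le3/\lambda\mid\mathcal H)\ge4p$. Therefore $\mathbf E[F_A\mid\mathcal H]\ge3pN$.

A switching of two pairs of the remaining matching affects $U(x)$ only if $x$ is within distance $R$ of one of their four endpoints. It thus changes $F_A$ by at most $12\beta^R$. We now use the Azuma--Hoeffding inequality for uniform matchings: a function of a uniform matching of at most $rN$ points that changes by at most $b$ under a switching deviates from its mean by $s$ or more with probability at most $2\exp(-s^2/(rNb^2))$; see \cite[Theorem~2.19]{Wormald} and its proof. This gives $\mathbf P(F_A<2pN)\le2e^{-c'N}$ with $c'=c'(r,\lambda)>0$. There are only $\binom Nn=e^{o(N)}$ sets $A$, so a union bound completes Step~1.

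\emph{Step 2: the explained variance.} Suppose in addition that $\G_N\in\Omega_N'$, and let $x$ be counted by $F_A$. A geodesic from $a\in A\cap B_{k+R}(x)$ to $x$ contains a vertex $y$ with $d(a,y)=k$ and $d(x,y)=d(x,a)-k\le R$. By Proposition~\ref{prop:input}(ii),
\[
\sum_{a\in A\cap B_{k+R}(x)}G(x,a)^2\le C\beta^{-2k}U(x)\le C\lambda/h .
\]
For the remaining terms, Lemma~\ref{lem:green}(a) gives
\[
\sum_{x\in V_N}\ \sum_{a\in A\setminus B_{k+R}(x)}G(x,a)^2\le Cn\beta^{-k-R}\le C\lambda^2\beta^{-R}N/h .
\]
The inner sum therefore exceeds $\lambda/h$ for at most $C\lambda\beta^{-R}N$ vertices $x$. Choose $R$ so that this number is at most $pN$. By \eqref{eq:vbound}, at least $pN$ vertices then satisfy $v_x(A)\le C\lambda/h$.
\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega_N$ be the intersection of $\Omega_N'$ with the events of Lemma~\ref{lem:cover} for $\lambda=1,\dots,\lambda_N$, where $\lambda_N\to\infty$ so slowly that $\mathbf P(\Omega_N)\to1$.

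\emph{Lower bounds.} Let $k$ be maximal with $\beta^k\le\sqrt h$, let $|A|\le N/2$, and let $\eta\le1/2$. We count the vertices within distance $k$ of $A$ directly. For the others we use \eqref{eq:vbound}, Lemma~\ref{lem:green}(a) and Markov's inequality. This gives
\[
\#\{x:v_x(A)>\eta/h\}\le3|A|\beta^k+C|A|\beta^{-k}h/\eta\le C|A|\sqrt h/\eta .
\]
Hence Theorem~\ref{thm:principle}(a) applies whenever $n\le c\eta^2N/\sqrt h$. Letting $\eta\to0$ proves (ii), and a fixed small $\eta$ shows that $Q_N(1/2)\ge cN/\sqrt h$ for large $N$.

Next, Lemma~\ref{lem:cover} and Theorem~\ref{thm:principle}(b) provide a constant $C_2$ such that $Q_N(\eps)\ge\lambda N/\sqrt h$ for large $N$, whenever $\lambda\ge1$ is an integer with $\eps<e^{-C_2\lambda}$. This proves the lower bound in (i) for $\eps\le e^{-2C_2}$. For larger $\eps\le1/2$, use $Q_N(\eps)\ge Q_N(1/2)$.

\emph{Upper bound.} Fix $\lambda>0$ and perform runs from $m=\lceil\lambda N/\sqrt h\rceil$ independent uniform vertices $Y_1,\dots,Y_m$. Let $\mathcal B$ be the set of vertices whose runs reach $x^*$. Put $u=u_N(t)$, and let $k$ be maximal with $\beta^k\le c_0u$. By Lemma~\ref{lem:green}(b), Lemma~\ref{lem:basin}(ii) applies to every $x\in V_N'$. Together with (E), it gives
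\[
\P\big(|\mathcal B|<c\sqrt h\big)\le\P(\max\Psi\le u)+\frac Cu\sum_{x\in V_N'}\P\big(\Psi(x)>u\big)+o(1)\longrightarrow\exp(-e^{-t}),
\]
where $c$ does not depend on $t$. Letting $t\to-\infty$, we see that $|\mathcal B|\ge c\sqrt h$ with probability $1-o(1)$. Since $\mathcal B$ is independent of the starting points, all $m$ runs miss $x^*$ with probability at most $e^{-c\lambda}+o(1)$.

It remains to count the queries. Fix $R\in\mathbb N$. The variable $\tau(y)\wedge R$ is a function of the field on $B_R(y)$. With probability $1-o(1)$, the balls $B_R(Y_1)$ and $B_R(Y_2)$ are contained in $V_N'$ and lie at distance at least $\log h$ from each other. By Proposition~\ref{prop:input}(ii) and Lemma~\ref{lem:green}(b), the covariance matrix of the field on these two balls is then within $o(1)$ of that of two independent copies of $\psi$ on a ball of radius $R$. The latter matrix is non-degenerate, so the laws converge in total variation. A second-moment computation now shows that $m^{-1}\sum_i(\tau(Y_i)\wedge R)$ converges in $L^2$ to the mean of $\tau\wedge R$ on $\T$. By Lemma~\ref{lem:short}, this mean is at most $C$, and $\E[(\tau(Y_1)-R)_+]\le C/R$. Hence
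\[
\limsup_{N\to\infty}\P\Big(\sum_{i\le m}\tau(Y_i)>(C+2)m\Big)\le C/R .
\]
As $R$ is arbitrary, the $m$ runs use at most $C'm$ queries with probability $1-o(1)$. Taking $\lambda=C''\log(1/\eps)$ with a large constant $C''$ completes the proof.
\end{proof}

\section{Searching the Gaussian free field on the torus}

\subsection{The Green function and the explained variance on the torus}

Let $|x-y|$ be the $\ell^\infty$-distance on $(\Z/L\Z)^d$, and let $g$ be the Green function of $\Z^d$, so that $g(x)$ is of order $(1+|x|)^{2-d}$. We use standard heat kernel estimates, see e.g.\ \cite{LL}. Fourier expansion gives
\begin{equation}\label{eq:heat}
0\le p_t(x,x)-1/N\le C(1+t)^{-d/2},\qquad t\ge0,
\end{equation}
and $|p_t(x,y)-1/N|\le CL^{-d}e^{-ct/L^2}$ for $t\ge L^2$. For $t\le L^2$, the kernel $p_t(0,x)$ is the periodisation of the kernel on $\Z^d$, and for $x\in[-L/2,L/2]^d$ the non-zero periods contribute $O(L^{-d})$. Integration over $t$ yields $G(0,x)=g(x)+O(L^{2-d})$. In particular, for large $L$,
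\begin{equation}\label{eq:torusG}
|G(x,y)|\le C(1+|x-y|)^{2-d},\qquad G(x,y)\ge c(1+|x-y|)^{2-d}\ \text{ if }|x-y|\le\sqrt L .
\end{equation}
By \cite[Corollary~2.3]{DH}, $\P(\max\Psi\le u_N(t))\to\exp(-e^{-t})$ with $\sigma^2=g(0)\ge1$. Thus (E) holds with $V_N'=V_N$.

\begin{lemma}\label{lem:weak}
For $|A|\le N/2$ and $s\in(0,1/2]$, we have $\#\{x:v_x(A)>s\}\le C|A|/\phi_d(s)$.
\end{lemma}

\begin{proof}
Let first $d\ge5$ and put $R=s^{-1/(2d-4)}$. At most $C|A|R^d$ vertices lie within distance $R$ of $A$. By \eqref{eq:vbound} and \eqref{eq:torusG}, the sum of $v_x(A)$ over the other vertices is at most $C|A|R^{4-d}=C|A|R^ds$. Markov's inequality gives the claim.

For $d\in\{3,4\}$ the function $g$ is not square-summable, and we first remove the large scales. Split the time integral defining $G$ at $T$ to obtain $G=G_1+G_2$, where $G_1$ corresponds to $[0,T]$. Both matrices are positive semidefinite. By \eqref{eq:heat}, the choice $T=Cs^{-2/(d-2)}$ ensures that $G_2(x,x)\le s/4$. For $f$ supported on $A$, the Cauchy--Schwarz inequality and \eqref{eq:elliptic} give
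\[
(G_2f)(x)^2\le G_2(x,x)\langle f,G_2f\rangle\le\frac s4\langle f,Gf\rangle,\qquad
(G_1f)(x)^2\le4\langle f,Gf\rangle\sum_{a\in A}G_1(x,a)^2 .
\]
By \eqref{eq:v}, it follows that $v_x(A)\le s/2+8\sum_{a\in A}G_1(x,a)^2$. Moreover,
\[
\sum_xG_1(x,a)^2=\int_0^T\!\!\int_0^T\Big(p_{t+t'}(a,a)-\frac1N\Big)dt\,dt'\le C\int_0^{2T}(1+t)^{1-d/2}\,dt\le\frac{Cs}{\phi_d(s)} .
\]
Markov's inequality again completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:torus}}

\begin{proof}[Proof of the lower bounds]
By Lemma~\ref{lem:weak}, Theorem~\ref{thm:principle}(a) applies whenever $n\le c\eta N\phi_d(\eta/h)$. This gives the last assertion of the theorem, as well as $Q_N(1/2)\ge cN\phi_d(1/h)$. If $K\ge1$ and $n\le cN\phi_d(K/h)$, then for every $A$ of size $n$ at least $N/2\ge e^{-K}N$ vertices satisfy $v_x(A)\le K/h$. By Theorem~\ref{thm:principle}(b), $Q_N(\eps)\ge cN\phi_d(K/h)$ for large $N$ whenever $\eps<e^{-CK}$. For small $\eps$, take $K=\log(1/\eps)/(2C)$. For the remaining $\eps\le1/2$, use $Q_N(\eps)\ge Q_N(1/2)$.
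\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $K\ge1$. The constants below do not depend on $K$, and $N$ is large in terms of $K$. Put $\phi=\phi_d(K/h)$ and $K_j=2^jK$, and let $J=O(\log\log h)$ be minimal with $K_J\ge(\log h)^2$.

\emph{Scales.} Define radii $R_j$ for $-1\le j\le J$ and spacings $\Delta_j$ for $0\le j\le J$ by
\[
\begin{array}{lll}
d=3:&R_j=h/K_j,&\Delta_j=R_j^{2/3},\\[3pt]
d=4:&R_j=h^{\frac13+\frac1{12(j+2)}},&\Delta_j^4=(h/K_j)\log(R_{j-1}/R_j),\\[3pt]
d\ge5:&R_j=(h/K_j)^{1/(2d-4)},\quad&\Delta_j=R_j .
\end{array}
\]
For $d=4$ we have $\log(R_{j-1}/R_j)=\log h/(12(j+1)(j+2))$, so $\Delta_j=h^{1/4+o(1)}$, while $h^{1/3}\le R_j\le h^{5/12}$. In all three cases,
\begin{equation}\label{eq:scales}
1\le\Delta_j\le R_j\le R_{j-1}\le2h,\qquad R_{j-1}^2\le C\Delta_j^d,\qquad\Delta_j^{-d}\le C4^j\phi .
\end{equation}
Let $S_j$ be a maximal set of vertices with mutual distances greater than $\Delta_j$, and let $Z_j$ be such a set for $R_j$. Then $|S_j|\le C4^jN\phi$, and every ball of radius $\varrho\in[\Delta_j,\sqrt L]$ contains of order $(\varrho/\Delta_j)^d$ points of $S_j$. To each vertex $x$, assign a point $z_j(x)\in Z_j$ within distance $R_j$.

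\emph{Tests.} For $z\in Z_j$, let
\[
f_{j,z}(a):=\big(|a-z|\vee R_j\big)^{2-d}\,\mathbf 1\{a\in S_j,\ |a-z|\le R_{j-1}\},\qquad Y_{j,z}:=\frac{\langle f_{j,z},\Psi\rangle}{\|f_{j,z}\|}.
\]
The points within distance $R_j$ of $z$ show that $\|f_{j,z}\|^2\ge c\Delta_j^{-d}R_j^{4-d}$. For $d=4$ we use instead
\[
\|f_{j,z}\|^2\ge\int_{R_j}^{R_{j-1}}4\varrho^{-5}\,\#\{a\in S_j:|a-z|\le\varrho\}\,d\varrho\ge c\Delta_j^{-4}\log(R_{j-1}/R_j).
\]
In all cases, $\|f_{j,z}\|^2\ge cK_j/h$.

By \eqref{eq:torusG} and a dyadic decomposition, the absolute row sums of $G$ restricted to the support of $f_{j,z}$ are at most $C(1+\Delta_j^{-d}R_{j-1}^2)$. This is bounded by \eqref{eq:scales}, so $\Var Y_{j,z}\le C$. If $|x-z|\le R_j$, then \eqref{eq:torusG} also gives $G(x,a)\ge cf_{j,z}(a)$ on the support of $f_{j,z}$, whence $\operatorname{Cov}(Y_{j,z},\Psi(x))\ge c\|f_{j,z}\|$. For such $x$ we can therefore write
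\[
Y_{j,z}=\alpha\Psi(x)+\xi,\qquad\alpha\ge c_1\sqrt{K_j/h},
\]
where $\xi$ is a centred Gaussian variable of variance at most $C$, independent of $\Psi(x)$. We say that the test $(j,z)$ is \emph{passed} if $Y_{j,z}\ge\frac12c_1\sqrt{K_j}$. For $u\ge\sqrt h$, Gaussian tail bounds give
\begin{equation}\label{eq:tests}
\P\big((j,z)\text{ is passed}\big)\le e^{-cK_j},\qquad\P\big((j,z_j(x))\text{ is not passed}\ \big|\ \Psi(x)>u\big)\le e^{-cK_j}.
\end{equation}

\emph{The strategy.} Set $\mathcal W_0=V_N$. In stage $j=0,\dots,J$, evaluate the tests $(j,z_j(x))$, $x\in\mathcal W_j$, by querying the supports of the corresponding functions. Let $\mathcal W_{j+1}$ consist of those $x\in\mathcal W_j$ whose test is passed. At the end, query all of $\mathcal W_{J+1}$.

Take $u=u_N(t)$ with $e^{-t}=K$. By (E) and \eqref{eq:tests},
\[
\P(x^*\notin\mathcal W_{J+1})\le\P(\max\Psi\le u)+\sum_x\P\big(\Psi(x)>u\big)\sum_{j\ge0}e^{-cK_j}\le e^{-K}+CKe^{-cK}+o(1).
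\]

Stage $0$ uses at most $|S_0|\le CN\phi$ queries. A point $a\in S_j$ is queried in stage $j\ge1$ only if a test $(j-1,z)$ with $|z-a|\le3R_{j-1}$ was passed, and there are at most $C$ such points $z\in Z_{j-1}$. By \eqref{eq:tests}, the expected number of queries after stage $0$ is at most
\[
CN\phi\sum_{j\ge1}4^je^{-cK_{j-1}}+Ne^{-c(\log h)^2}\le Ce^{-cK}N\phi .
\]
By Markov's inequality, this number of queries exceeds $N\phi$ with probability at most $Ce^{-cK}$.

Altogether, the strategy queries $x^*$ within $CN\phi_d(K/h)$ steps, except with probability at most $Ce^{-cK}+o(1)$. Choosing $K=C'\log(1/\eps)$ with a large constant $C'$ proves the upper bound.
\end{proof}

\end{document}
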